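# Exact Bounds on Non-Monotonicity of Conjugate Subgradient Type Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the goal function can rise above its earlier values in the conjugate subgradient method without line-search. For a convex $L$-Lipschitz function and step-sizes not exceeding $\lambda$, the exact bound between restarts is $\frac54\lambda L^2$, whatever the dimension and the number of iterations. A different averaging weight lowers the bound to $\lambda L^2$. It also gives the minimax optimal estimate for the last point, with any previous iterate in the role of the starting point. Neither method uses function values. In contrast, every method with predetermined non-negative coefficients and mean step-size $\lambda$ admits a rise of $(\frac14-o(1))\lambda L^2\ln N$ within $N$ iterations.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a convex function whose subgradients are bounded in norm by $L$. We consider its minimization when one arbitrary element of the subdifferential $\partial f(x)$ is available at each point $x$. As usual, $f^*$ is the optimal value and $X^*$ is the solution set.

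Methods without line-search do not decrease $f$ monotonically. We measure this defect by the *ascent* of a sequence $x^0,\dots,x^N$, that is,
$$
\max_{0\le j\le k\le N}\,[f(x^k)-f(x^j)].
$$
The ascent shows how much of the accuracy already attained can be lost again. It matters when function values are unavailable, so that the best point cannot be stored. It also matters when each iteration point is a decision that is actually carried out.

For the subgradient method $x^{k+1}=x^k-\lambda g^k$, $g^k\in\partial f(x^k)$, Zamani and Glineur [16, Lemmas 3.2 and 3.3] proved that
$$
f(x^k)-f(z)\le\frac{\|x^j-z\|^2}{4\lambda(k-j+1)}+\Big(1+\frac14\ln(k-j)\Big)\lambda L^2 \tag{1.1}
$$
for all $j<k$ and all $z$. They also showed that the logarithm is necessary; see [5] for earlier examples of this kind. In a fixed dimension $n\ge3$, the worst ascent of this method lies between $(n-2)\lambda L^2/8$ and $n\lambda L^2$; see [1].

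Two ways of improving the last point are well known. The first is to fit the step-sizes to a prescribed number of iterations; see [7, 16]. The second is to average subgradients. Constant momentum does not remove the logarithm [11], but weights with growing memory do [12, 2]. In particular, the methods of [2, 16] attain the bound $LR/\sqrt{N+1}$, where $R$ bounds the distance from $x^0$ to $X^*$. This bound cannot be improved [3], and all methods with predetermined coefficients that attain it are described in [17]. However, these estimates refer only to the initial point. We will see that they do not prevent a large ascent.

Konnov [9] proposed a method that takes its direction from the conjugate subgradient methods of Lemaréchal and Wolfe [10, 15], but moves along it even if there is no descent. It involves three kinds of restarts, and its best function values converge to $f^*$. The reported computations were favorable in comparison with the subgradient method and the averaging method of [12]. This suggests the question of how non-monotone the method really is.

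We show that its ascent between restarts never exceeds $\frac54\lambda L^2$ and that this constant is exact (Theorems 1 and 2). For Lipschitz functions, one kind of restart therefore suffices (Theorem 3). Next, we change the averaging weight and obtain (1.1) with the logarithmic term deleted and all other constants unchanged (Theorem 4). Finally, we prove that no predetermined choice of non-negative coefficients avoids the logarithm in the ascent (Theorem 5).

## 2. Basic Preliminaries

We write $\operatorname{Nr}\operatorname{conv}\{p,g\}$ for the point of least norm in the segment $[p,g]$. The $\varepsilon$-subdifferential of $f$ is
$$
\partial_\varepsilon f(x)=\{p\mid f(y)\ge f(x)+\langle p,y-x\rangle-\varepsilon\quad\forall y\}.
$$
The first lemma combines the standard transportation and aggregation rules of bundle methods; see [6, 8]. It remains valid if $f$ takes the value $+\infty$, provided that $f(x)$ and $f(x')$ are finite.

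**Lemma 1.** *Let $p\in\partial_\varepsilon f(x)$, $\lambda>0$, $x'=x-\lambda p$, $g\in\partial f(x')$, $a=\langle p-g,p\rangle$, and $\tau\in[0,1]$. Then*
$$
f(x')\le f(x)+\lambda(a-\|p\|^2), \tag{2.1}
$$
$$
(1-\tau)p+\tau g\in\partial_{\varepsilon'}f(x'),\qquad \varepsilon'=(1-\tau)(\varepsilon+\lambda a). \tag{2.2}
$$

**Proof.** Relation (2.1) is the inequality $f(x)\ge f(x')+\lambda\langle g,p\rangle$. For any $y$ it gives
$$
f(y)\ge f(x)+\langle p,y-x'\rangle-\lambda\|p\|^2-\varepsilon\ge f(x')+\langle p,y-x'\rangle-(\varepsilon+\lambda a).
$$
A convex combination with $f(y)\ge f(x')+\langle g,y-x'\rangle$ yields (2.2). $\Box$

**Lemma 2.** *Let $\|g\|\le L$ and $q=\operatorname{Nr}\operatorname{conv}\{p,g\}=(1-\tau)p+\tau g$ with $\tau\in[0,1]$. Set $a=\langle p-g,p\rangle$ and $\delta=\|p\|^2-\|q\|^2\ge0$. Then*
$$
a\le\delta+L\sqrt\delta, \tag{2.3}
$$
$$
(1-\tau)a\le\tau(1-\tau)\|p-g\|^2=(1-\tau)\|p\|^2+\tau\|g\|^2-\|q\|^2. \tag{2.4}
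$$

**Proof.** The equality in (2.4) holds for every $\tau$. If $\tau=0$, optimality of $q$ gives $a\le0$. If $\tau=1$, it gives $\langle g,p\rangle\ge\|g\|^2$, so $a\le\delta$. Both assertions follow in these cases.

If $0<\tau<1$, then $q$ is orthogonal to $p-g$. Hence $\delta=\|p-q\|^2$, $\|q-g\|\le L$, and
$$
a=\tau\|p-g\|^2=\|p-q\|\,(\|p-q\|+\|q-g\|).
$$
This gives (2.3) and (2.4). $\Box$

## 3. The Basic Method and Its Ascent

Our assumptions are as follows.

**(A1)** *The function $f:\mathbb R^n\to\mathbb R$ is convex, and the norms of its subgradients do not exceed $L$.*

**(A2)** *Some level set $\{x\mid f(x)\le\alpha\}$ is non-empty and bounded.*

Assumption (A2) is needed only in Theorem 3.

**Method (CSG).**

*Step 0:* Choose a point $x^0$ and a number $\lambda>0$. Compute $g^0\in\partial f(x^0)$, set $p^0:=g^0$, $k:=0$.

*Step 1:* Choose $\lambda_k\in(0,\lambda]$ by any rule, set $x^{k+1}:=x^k-\lambda_kp^k$, and compute $g^{k+1}\in\partial f(x^{k+1})$.

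*Step 2:* Set $p^{k+1}:=\operatorname{Nr}\operatorname{conv}\{p^k,g^{k+1}\}$, $k:=k+1$, and go to Step 1.

Between consecutive restarts, both methods of [9] are instances of (CSG). There the distance restart keeps the averaged subgradients close to the current point. It turns out that $p^k$ remains an approximate subgradient at $x^k$ however far the points have moved.

**Lemma 3.** *If (A1) holds, then in (CSG)*
$$
p^k\in\partial_{\varepsilon_k}f(x^k),\qquad \varepsilon_k=\lambda(L^2-\|p^k\|^2),\qquad k=0,1,\dots
$$

**Proof.** The case $k=0$ is clear. Suppose that the assertion holds for $k$, and write $p^{k+1}=(1-\tau)p^k+\tau g^{k+1}$. By (2.2), (2.4) and $\lambda_k\le\lambda$, we have $p^{k+1}\in\partial_{\varepsilon'}f(x^{k+1})$ with
$$
\varepsilon'\le\lambda(1-\tau)(L^2-\|p^k\|^2)+\lambda\big[(1-\tau)\|p^k\|^2+\tau L^2-\|p^{k+1}\|^2\big]=\varepsilon_{k+1}.\qquad\Box
$$

**Theorem 1.** *Let (A1) hold, let $0\le j<k$, and set $S=\lambda_j+\dots+\lambda_{k-1}$. Then the sequences generated by (CSG) have the following properties.*

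*(i) For each $z\in\mathbb R^n$,*
$$
f(x^k)-f(z)\le\frac{\|x^j-z\|^2}{4S}+\frac54\lambda L^2 .
$$
*In particular, the ascent does not exceed $\frac54\lambda L^2$.*

*(ii) $S\|p^k\|^2\le2[f(x^j)-f(x^k)]+3\lambda L^2$.*

**Proof.** For $i\ge j$ set
$$
S_i=\sum_{l=j}^{i-1}\lambda_l,\qquad \varphi_i=f(x^i)-f(z)+\lambda\|p^i\|^2,\qquad \delta_i=\|p^i\|^2-\|p^{i+1}\|^2 .
$$
Lemma 3 gives
$$
\langle p^i,x^i-z\rangle\ge\varphi_i-\lambda L^2, \tag{3.1}
$$
whereas (2.1) and (2.3) give
$$
\varphi_{i+1}-\varphi_i\le\lambda_i\big(\delta_i+L\sqrt{\delta_i}-\|p^i\|^2\big)-\lambda\delta_i\le\lambda_i\big(L\sqrt{\delta_i}-\|p^i\|^2\big).
$$

We use a potential of the form known for the gradient method in the smooth case (see [14]):
$$
E_i=\tfrac12\|x^i-z\|^2+S_i\varphi_i+\tfrac12S_i^2\|p^i\|^2 .
$$
When $i$ is replaced by $i+1$, its three terms increase by at most
$$
\begin{aligned}
&-\lambda_i\varphi_i+\lambda_i\lambda L^2+\tfrac12\lambda_i^2\|p^i\|^2,\\
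&\lambda_i\varphi_i+\lambda_iS_{i+1}\big(L\sqrt{\delta_i}-\|p^i\|^2\big),\\
&\big(\lambda_iS_{i+1}-\tfrac12\lambda_i^2\big)\|p^i\|^2-\tfrac12S_{i+1}^2\delta_i,
\end{aligned}
$$
respectively. Adding these bounds, we obtain
$$
E_{i+1}-E_i\le\lambda_i\lambda L^2+\lambda_iLS_{i+1}\sqrt{\delta_i}-\tfrac12S_{i+1}^2\delta_i\le\lambda_i\lambda L^2+\tfrac12\lambda_i^2L^2 .
$$
Since $S_j=0$ and $S_k=S$, it follows that
$$
E_k\le\tfrac12\|x^j-z\|^2+\tfrac32S\lambda L^2. \tag{3.2}
$$

On the other hand, (3.1) implies
$$
E_k\ge S\varphi_k+S\langle p^k,x^k-z\rangle\ge2S\varphi_k-S\lambda L^2 .
$$
Together with (3.2) this proves (i). To obtain (ii), take $z=x^j$ in (3.2) and use
$$
E_k\ge S[f(x^k)-f(x^j)]+\tfrac12S^2\|p^k\|^2.\qquad\Box
$$

One step can increase $f$ by at most $\lambda L^2$. The next theorem shows that the extra quarter really occurs.

**Theorem 2.** *For each $C<5/4$ there exist a dimension $n$, a polyhedral function satisfying (A1) with some $L>0$, and a run of (CSG) with $\lambda_k\equiv1$ whose ascent exceeds $CL^2$.*

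**Proof.** Fix $\nu\in(0,0.1]$ and set $\alpha=1-\nu$. All constants in $O(\cdot)$ depend only on $\nu$. We write $s_k\simeq t_k$ if $s_k=t_k(1+O(1/k))$.

*Part 1: The directions.* Let $e^1,e^2,\dots$ be orthonormal vectors. Set $\xi^0=u^0=0$ and
$$
\xi^k=\tfrac12\xi^{k-1}+\sigma_ke^k,\qquad u^k=u^{k-1}+\xi^k,\qquad \sigma_k=\big(\tfrac34\alpha k^{3\alpha-1}\big)^{1/2}.
$$
With $\gamma_k=\langle\xi^k,u^k\rangle$ we have
$$
\|\xi^k\|^2=\tfrac14\|\xi^{k-1}\|^2+\sigma_k^2,\qquad \gamma_k=\tfrac12\gamma_{k-1}+\|\xi^k\|^2,
$$
$$
\|u^k\|^2=\|u^{k-1}\|^2+\gamma_{k-1}+\|\xi^k\|^2 .
$$
Therefore
$$
\|\xi^k\|^2\simeq\alpha k^{3\alpha-1},\qquad \gamma_k\simeq2\alpha k^{3\alpha-1},\qquad \|u^k\|^2\simeq k^{3\alpha}.
$$

Set $\omega_k=\gamma_k/\|u^k\|^2\simeq2\alpha/k$. Then $\omega_1=1$, and $\omega_k\in(0,1)$ for $k\ge2$ because
$$
(1-\omega_k)\|u^k\|^2=\langle u^k,u^{k-1}\rangle>0. \tag{3.3}
$$
For $l\ge i$ we also have
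$$
\langle\xi^l,u^i\rangle=2^{i-l}\gamma_i,\qquad \|u^i\|^2\le\langle u^l,u^i\rangle\le(1+\omega_i)\|u^i\|^2. \tag{3.4}
$$

Define numbers $W_k$ by $W_{k-1}=(1-\omega_k)W_k$, so that $W_0=0$. Since $\ln(W_k/W_{k-1})=2\alpha/k+O(k^{-2})$, we can choose $W_1>0$ such that $W_k\simeq k^{2\alpha}$. Set $w_0=0$ and
$$
w_k=W_k-W_{k-1}=\omega_kW_k\simeq2\alpha k^{2\alpha-1},\qquad p^k=u^k/W_k .
$$
Then $\|p^k\|^2\simeq k^{-\alpha}$.

*Part 2: The subgradients.* Take an integer $K\ge2$, to be chosen large, and set
$$
g^K=p^K,\qquad g^k=(2+\nu)\xi^k/w_k-(1+\nu)p^{k-1}\quad\text{for }k>K .
$$
The definitions and (3.3) give
$$
p^k=p^{k-1}+\frac{\omega_k}{2+\nu}(g^k-p^{k-1}),\qquad \langle p^k,p^k-p^{k-1}\rangle=0\qquad\text{for }k>K. \tag{3.5}
$$
For $K\le i<j$, it follows from (3.4) that
$$
\begin{aligned}
\langle g^j,p^i\rangle&=\|p^i\|^2\Big[(2+\nu)2^{i-j}\frac{w_i}{w_j}-(1+\nu)\frac{W_i}{W_{j-1}}\big(1+O(1/i)\big)\Big]\\
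&=i^{-\alpha}\big[(2+\nu)2^{i-j}-(1+\nu)(i/j)^{2\alpha}+O(1/i)\big].
\end{aligned}
$$
The estimate is uniform in $j$, since $|w_i/w_j-1|=O((j-i)/i)$. In particular, for $K$ large enough,
$$
\langle g^{i+1},p^i\rangle=i^{-\alpha}[-\nu/2+O(1/i)]<0. \tag{3.6}
$$

*Part 3: Inequalities needed for convexity.* For $i,j\ge K$ set $d_{ji}=\langle g^j-g^{i+1},p^i\rangle$. We claim that, for $K$ large enough,
$$
d_{ji}\ge0\quad\text{if }j\le i,\qquad\qquad \sum_{i=k}^{j-1}d_{ji}\le0\quad\text{if }K\le k<j. \tag{3.7}
$$

All coordinates of the vectors $\xi^k$ are non-negative. Hence $\langle g^K,p^i\rangle\ge0$, and $\langle\xi^j,u^i\rangle\ge\gamma_j$ for $j\le i$. For $K<j\le i$, (3.4) now yields
$$
W_i\langle g^j,p^i\rangle\ge(2+\nu)\frac{\gamma_j}{w_j}-(1+\nu)(1+\omega_{j-1})\frac{\|u^{j-1}\|^2}{W_{j-1}}=j^\alpha\big(1+O(1/j)\big)>0 .
$$
Together with (3.6) this proves the first part of (3.7).

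For $i<j$ we have
$$
d_{ji}=i^{-\alpha}\big[(2+\nu)2^{i-j}-(1+\nu)(i/j)^{2\alpha}+\nu/2+O(1/i)\big], \tag{3.8}
$$
and $d_{j,j-1}=0$ by definition. We consider two cases.

*Case 1: $k\ge j/2$.* If $j-i\in\{2,3\}$, the bracket in (3.8) is at most $2.1/4-1+0.05+O(1/K)$. If $j-i\ge4$ and $i\ge j/2$, it is at most $2.1/16-1/4+0.05+O(1/K)$. Thus all terms of the sum are non-positive for large $K$.

*Case 2: $t=k/j<1/2$.* Summing (3.8) and comparing the sums of powers with integrals, we obtain
$$
\sum_{i=k}^{j-1}d_{ji}=j^\nu\Big[\frac{1-t^\nu}{2}-\frac{1+\nu}{2-\nu}\,(1-t^{2-\nu})\Big]+O(K^{-\alpha}).
$$
Since $t^\nu\ge t^{2-\nu}$, the bracket is at most $-\frac\nu2(1-t^{2-\nu})\le-\nu/4$. The sum is therefore negative for large $K$.

This proves (3.7). From now on $K$ is fixed.

*Part 4: The function.* Take $N>K$ and work in the space spanned by $e^1,\dots,e^N$. Set
$$
v=\sum_{k=1}^N\frac{w_k-w_{k-1}/2}{\sigma_k}\,e^k .
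$$
By induction, $\langle v,\xi^k\rangle=w_k$ for $k\le N$. Hence $\langle v,p^k\rangle=\langle v,g^k\rangle=1$ for $K\le k\le N$. The square of the $k$-th coordinate of $v$ is $\simeq\frac43\alpha k^{\alpha-1}$, so
$$
\|v\|^2=\big(\tfrac43+o(1)\big)N^\alpha\qquad\text{as }N\to\infty .
$$

Set $\tilde p^k=p^k-v/\|v\|^2$ and $\tilde g^k=g^k-v/\|v\|^2$. This decreases all inner products of these vectors by the same number $\|v\|^{-2}$. Therefore (3.5) and (3.7) remain true for the new vectors. By (3.5),
$$
\tilde p^k=\operatorname{Nr}\operatorname{conv}\{\tilde p^{k-1},\tilde g^k\}.
$$

Define $x^K=0$, $f_K=0$, and
$$
x^{i+1}=x^i-\tilde p^i,\qquad f_{i+1}=f_i-\langle\tilde g^{i+1},\tilde p^i\rangle,\qquad f(x)=\max_{K\le j\le N}\{f_j+\langle\tilde g^j,x-x^j\rangle\}.
$$
The difference $f_k-f_j-\langle\tilde g^j,x^k-x^j\rangle$ equals $\sum_{i=j}^{k-1}d_{ji}$ if $j<k$ and $-\sum_{i=k}^{j-1}d_{ji}$ if $k<j$. It is non-negative by (3.7). Hence $f(x^k)=f_k$ and $\tilde g^k\in\partial f(x^k)$, so $x^K,\dots,x^N$ is a run of (CSG) started at $x^K$.

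By (3.6), as $N\to\infty$,
$$
f(x^N)-f(x^K)=\frac{N-K}{\|v\|^2}-\sum_{i=K}^{N-1}\langle g^{i+1},p^i\rangle=\Big(\frac34+\frac12+o(1)\Big)N^\nu .
$$
Next, $\|\tilde g^k\|\le\|g^k\|$ and $\|\xi^k\|^2/w_k^2\simeq k^\nu/(4\alpha)$. Hence (A1) holds with
$$
L^2=\Big(\frac{(2+\nu)^2}{4\alpha}+o(1)\Big)N^\nu .
$$
The ratio of these two quantities tends to $5(1-\nu)/(2+\nu)^2$, which exceeds $C$ for small $\nu$. $\Box$

## 4. Modifications and Their Convergence

We first show that, under (A1), the norm restart of [9] alone provides convergence of the whole sequence of function values. The distance restart, the function value restart, the descent test and the divergent series condition can all be dropped.

**Theorem 3.** *Let (A1)–(A2) hold, and let $\{\beta_t\}$ and $\{\eta_t\}$ be arbitrary positive sequences tending to zero. At stage $t=0,1,\dots$, start (CSG) from the current point with the constant step-size $\beta_t$. Finish the stage after the first iteration that gives $\|p^k\|\le\eta_t$. Then each stage is finite, and the values of $f$ at all the generated points tend to $f^*$.*

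**Proof.** Since $f$ is bounded below, each stage is finite by Theorem 1(ii). Let $y^t$ be the last point of stage $t$, and take $x^*\in X^*$. Convexity and (A2) give a number $C$ such that $\|x-x^*\|\le C(1+f(x)-f^*)$ for all $x$. By Lemma 3,
$$
f(y^t)-f^*\le\beta_tL^2+\eta_tC\,(1+f(y^t)-f^*),
$$
hence $f(y^t)\to f^*$. By Theorem 1(i), all values at stage $t+1$ are at most $f(y^t)+\frac54\beta_{t+1}L^2$. $\Box$

We now remove the factor $5/4$. By Theorem 2, this requires another averaging weight. We also allow a non-empty closed convex feasible set $D\subseteq\mathbb R^n$, and denote by $\pi_D$ the projection onto it.

**Method (CSGO).**

*Step 0:* Choose a point $x^0\in D$ and a number $\lambda>0$. Compute $g^0\in\partial f(x^0)$, set $q^0:=g^0$, $c_0:=0$, $k:=0$.

*Step 1:* Set
$$
x^{k+1}:=\pi_D(x^k-\lambda q^k),\qquad p^k:=(x^k-x^{k+1})/\lambda,\qquad b_k:=c_k+\langle q^k-p^k,p^k\rangle .
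$$

*Step 2:* Compute $g^{k+1}\in\partial f(x^{k+1})$ and $a_k:=\langle p^k-g^{k+1},p^k\rangle$. If $a_k\le0$, set $\tau_k:=0$. Otherwise set
$$
\tau_k:=\frac{2a_k}{3a_k-b_k+2\max\{b_k,\ \|g^{k+1}\|^2-\|p^k\|^2\}} .
$$

*Step 3:* Set $q^{k+1}:=(1-\tau_k)p^k+\tau_kg^{k+1}$, $c_{k+1}:=(1-\tau_k)(b_k+a_k)$, $k:=k+1$, and go to Step 1.

If $D=\mathbb R^n$, then $p^k=q^k$ and $b_k=c_k$, so the method stores just one number more than (CSG). Its only parameter is $\lambda$. It uses neither function values, nor $L$, nor the iteration number.

Let $F=f$ on $D$ and $F=+\infty$ outside $D$. Set
$$
\Psi_T(p,b)=\tfrac12T^2\|p\|^2+Tb .
$$
The weight $\tau_k$ is chosen so that inequality (4.2) below holds for all $T\ge2$ at once. This allows one run of the method to serve every starting index.

**Lemma 4.** *If (A1) holds, then (CSGO) is well defined, $\tau_k\in[0,2/3]$, and for each $k$*
$$
p^k\in\partial_{\lambda b_k}F(x^k),\qquad b_k\ge0,\qquad b_k+\|p^k\|^2\le L^2. \tag{4.1}
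$$
*Moreover, for each $T\ge2$,*
$$
J_k(T):=\Psi_T(p^{k+1},b_{k+1})-\Psi_T(p^k,b_k)+(T-2)a_k+2(b_k+\|p^k\|^2)\le2L^2. \tag{4.2}
$$

**Proof.** We first examine Step 1. The projection property gives $\langle q^k-p^k,y-x^{k+1}\rangle\ge0$ for $y\in D$, that is,
$$
\langle q^k-p^k,y-x^k\rangle\ge-\lambda(b_k-c_k)\qquad\forall y\in D .
$$
Hence $q^k\in\partial_{\lambda c_k}F(x^k)$ implies $p^k\in\partial_{\lambda b_k}F(x^k)$, and the latter inclusion implies $b_k\ge0$. Taking $y=x^k$ gives $b_k\ge c_k$. Since $\|q^k\|^2\ge\|p^k\|^2+2(b_k-c_k)$, we obtain
$$
\Psi_T(p^k,b_k)\le\Psi_T(q^k,c_k)\qquad\text{for }T\ge1. \tag{4.3}
$$
Note that $\Psi_2(p,b)=2(b+\|p\|^2)$. Thus (4.1) holds for $k=0$.

Suppose that (4.1) holds for some $k$. Write $p,g,a,b,\tau$ for $p^k,g^{k+1},a_k,b_k,\tau_k$.

*Case 1: $a\le0$.* Then $q^{k+1}=p$ and $c_{k+1}=b+a$. By (4.3),
$$
J_k(T)\le(2T-2)a+2(b+\|p\|^2)\le2L^2 .
$$

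*Case 2: $a>0$.* Set
$$
M=\max\{\|g\|^2,\ b+\|p\|^2\}\le L^2,\qquad d=M-\|p\|^2+2a .
$$
Then
$$
d\ge\|p-g\|^2,\qquad d\ge b+2a,\qquad \tau=\frac{2a}{2d-a-b}.
$$
The denominator is at least $d+a\ge3a$. Hence $\tau\in(0,2/3]$ and $\delta:=\tau(2a-\tau d)>0$. Using the formula for $\tau$, we find
$$
\begin{aligned}
\|q^{k+1}\|^2&=\|p\|^2-2\tau a+\tau^2\|p-g\|^2\le\|p\|^2-\delta,\\
c_{k+1}-b+a&=2a-\tau(a+b)=4a-2\tau d=2\delta/\tau,\\
\delta/\tau^2&=2a/\tau-d=d-a-b .
\end{aligned}
$$
Together with (4.3), these relations give
$$
J_k(T)\le-\frac{\delta T^2}{2}+\frac{2\delta T}{\tau}+2(b+\|p\|^2-a)=2M-\frac\delta2\Big(T-\frac2\tau\Big)^2\le2L^2 .
$$

So (4.2) holds in both cases. For $T=2$ it reads $b_{k+1}+\|p^{k+1}\|^2\le L^2$. Lemma 1 applied to $F$ gives $q^{k+1}\in\partial_{\lambda c_{k+1}}F(x^{k+1})$. Therefore (4.1) holds for $k+1$. $\Box$

**Theorem 4.** *Let (A1) hold and let $\{x^k\}$ be generated by (CSGO). Then*
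$$
f(x^k)-f(z)\le\frac{\|x^j-z\|^2}{4\lambda(k-j+1)}+\lambda L^2\qquad\text{for all }0\le j\le k\text{ and }z\in D. \tag{4.4}
$$
*In particular, the ascent does not exceed $\lambda L^2$.*

**Proof.** For $i\ge j$ set $\psi_i=(f(x^i)-f(z))/\lambda$ and
$$
E_i=\frac{\|x^i-z\|^2}{2\lambda^2}+(i-j)\psi_i+\Psi_{i-j+2}(p^i,b_i).
$$
From (4.1) we have
$$
\langle p^i,x^i-z\rangle/\lambda+b_i\ge\psi_i. \tag{4.5}
$$

Put $T=i-j+3$ and recall that $x^{i+1}=x^i-\lambda p^i$. By (4.5) and (2.1), when $i$ is replaced by $i+1$, the three terms of $E_i$ increase by at most
$$
\begin{aligned}
&-\psi_i+b_i+\tfrac12\|p^i\|^2,\\
&\psi_i+(T-2)(a_i-\|p^i\|^2),\\
&\Psi_T(p^{i+1},b_{i+1})-\Psi_T(p^i,b_i)+(T-\tfrac12)\|p^i\|^2+b_i,
\end{aligned}
$$
respectively. The sum of these bounds is $J_i(T)\le2L^2$.

Also, $\Psi_2(p^j,b_j)\le2L^2$ by (4.1). With $N=k-j$ we obtain
$$
E_k\le\frac{\|x^j-z\|^2}{2\lambda^2}+2(N+1)L^2 .
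$$
On the other hand, by (4.5),
$$
E_k\ge N\psi_k+(N+2)\big(\langle p^k,x^k-z\rangle/\lambda+b_k\big)\ge2(N+1)\psi_k .
$$
These two inequalities give (4.4). $\Box$

If a solution lies within distance $R$ of $x^0$ and $\lambda=R/(2L\sqrt{N+1})$, then (4.4) bounds the error at $x^N$ by exactly $LR/\sqrt{N+1}$.

The standard example (see [3, 13]) shows that neither constant in (4.4) can be decreased. Take
$$
D=\mathbb R^{N+1},\qquad f(x)=L\max_ix_i,\qquad x^0=0,\qquad z=-2\lambda L(1,\dots,1)^\top ,
$$
and always select the active coordinate with the least index. Any method that moves in the span of the computed subgradients leaves the last coordinate of $x^N$ equal to zero. Hence $f(x^N)-f(z)\ge2\lambda L^2$. For $j=0$ and $k=N$, each term on the right side of (4.4) equals $\lambda L^2$.

The closest earlier method is that of Drori and Taylor [2], which in our notation has the predetermined weights $\tau_k=2/(k+3)$. Our potential with $j=0$ is modeled on the one for that method. If $D=\mathbb R^n$ and the subgradients are pairwise orthogonal with equal norms, Step 2 produces precisely these weights. On other functions the two methods can behave very differently, as the next section shows.

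## 5. Comparison with Predetermined Averaging Rules

We compare the above methods with all methods of the form
$$
x^k=x^0-\sum_{i=0}^{k-1}h_{ki}\,g^i,\qquad g^i\in\partial f(x^i),\qquad h_{ki}\ge0,\qquad k=1,\dots,N. \tag{5.1}
$$
The coefficients are fixed in advance and may depend on $N$, $L$ and $R$. This class contains the subgradient and heavy ball methods with arbitrary predetermined non-negative parameters, as well as the dual averaging and double averaging methods tested in [9]. By [17, Lemma 3.1], it also contains every minimax optimal method with predetermined coefficients. We do not treat coefficients of arbitrary sign.

Set $H_0=0$ and $H_k=\sum_ih_{ki}$. The number $H_N/N$ plays the role of the mean step-size, since on a linear function both (CSG) with $\lambda_k\equiv\lambda$ and unconstrained (CSGO) give $x^N=x^0-N\lambda g^0$.

Let $A$ be the supremum of the ascent of (5.1) over all dimensions, all functions satisfying (A1) with $L=1$, and all choices of subgradients. Replacing $f(x)$ by $L^2f(x/L)$ shows that the supremum for a general $L$ is $AL^2$.

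**Theorem 5.** *For each method (5.1) and each integer $s\ge1$,*
$$
A\ge\frac{H_N}{N}\cdot\frac{\ln\big(N/(2s^3)\big)}{4+7/s}. \tag{5.2}
$$
*In particular, $A\ge(H_N/N)\big(\frac14\ln N-O(\ln\ln N)\big)$ with an absolute constant in $O(\cdot)$.*

**Proof.** For $m\ge1$ let
$$
Q_{km}=\sum_{i>k-m}h_{ki}
$$
be the total weight of the recent subgradients in $x^k$. We show that both large and small values of these weights cause ascent.

*Part 1: Large recent weights.* We use a Gram matrix version of the examples in [5, 16]. Fix $k$ and set
$$
G_{il}=\delta_{il}-\rho_{\min\{i,l\}},\qquad \rho_i=\frac14\sum_{m>k-i}m^{-2},\qquad 0\le i,l\le k,
$$
where $\delta_{il}$ is the Kronecker symbol. Hardy's inequality [4, Theorem 326] states that
$$
\sum_{m\ge1}m^{-2}(y_1+\dots+y_m)^2\le4\sum_{m\ge1}y_m^2 .
$$
Applying it to $(v_k,\dots,v_0,0,0,\dots)$ gives
$$
v^\top Gv=\sum_iv_i^2-\frac14\sum_{m\ge1}m^{-2}\Big(\sum_{i>k-m}v_i\Big)^2\ge0 .
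$$
Hence $G$ is the Gram matrix of some vectors $g^0,\dots,g^k$ of norm at most $1$.

Take $f(x)=\max_l\langle g^l,x\rangle$ and $x^0=0$, and define $x^1,\dots,x^k$ by the formula in (5.1). Since $\rho_i$ increases and $h_{ti}\ge0$,
$$
\langle g^l,x^t\rangle=\sum_{i<t}h_{ti}\big(\rho_{\min\{i,l\}}-\delta_{il}\big)\le\sum_{i<t}h_{ti}\rho_i=\langle g^t,x^t\rangle .
$$
Thus $g^t\in\partial f(x^t)$, and these points form a run of the method. Consequently,
$$
A\ge f(x^k)-f(x^0)=\sum_{i<k}h_{ki}\rho_i=\frac14\sum_{m\ge1}\frac{Q_{km}}{m^2}. \tag{5.3}
$$

*Part 2: Small recent weights.* Set $\bar H_k=\max_{0\le i\le k}H_i$, and $\bar H_k=0$ for $k<0$. The function $f(x)=-x$ on the line gives $H_k\ge\bar H_k-A$.

Next, take $\theta\in(0,1]$, $j=k-m\ge0$, $x^0=0$, and
$$
f(x)=\max\{\bar H_j-x,\ \theta(x-\bar H_j)\}.
$$
For $i\le j$ we can successively choose $g^i=-1$, since then $x^i=H_i\le\bar H_j$. At one of these points $f$ vanishes. All later subgradients are at most $\theta$, so $x^k\ge H_k-(1+\theta)Q_{km}$. Hence
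$$
A\ge f(x^k)\ge\theta\big(H_k-(1+\theta)Q_{km}-\bar H_{k-m}\big).
$$
It follows that
$$
(1+\theta)Q_{km}\ge\bar H_k-\bar H_{k-m}-2A/\theta. \tag{5.4}
$$
This is also true for $m>k$, when $Q_{km}=H_k$. Since $Q_{k1}=0$, taking $m=1$ and $\theta=1$ gives
$$
\bar H_k-\bar H_{k-1}\le2A. \tag{5.5}
$$

*Part 3: Summation.* We may suppose that $N>2s^3$. For $m\le N$, (5.5) gives
$$
\sum_{k=1}^N(\bar H_k-\bar H_{k-m})=\sum_{l=0}^{m-1}\bar H_{N-l}\ge mH_N-m^2A .
$$
Summing (5.4) over $k$ with $\theta=1/s$, we obtain
$$
(1+1/s)\sum_{k=1}^NQ_{km}\ge mH_N-m^2A-2sNA .
$$
Divide by $m^2$, sum over $s^2<m\le N/s$, and apply (5.3). This yields
$$
4(1+1/s)NA\ge H_N\ln\frac{N}{2s^3}-\frac{NA}{s}-\frac{2NA}{s},
$$
which is (5.2). The last assertion follows with $s=\lceil\ln N\rceil$. $\Box$

By (1.1), the constant $1/4$ in Theorem 5 is exact. Thus, for a given mean step-size, no method (5.1) has asymptotically smaller ascent than the plain subgradient method.

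Predetermined averaging can in fact be much worse. The method of [2] has $h_{ki}=2\lambda(k-i)/(k+1)$, hence $H_k=\lambda k$ and $Q_{Nm}\le\lambda m^2/N$. If $4$ divides $N$, then (5.4) with $\theta=1$ and $m=N/4$ gives $A\ge\lambda N/16$.

Finally, we express the difference in numbers of iterations. Suppose we require $f(x^N)-f^*\le\varepsilon$ whenever $x^0$ lies within distance $R$ of $X^*$. Suppose we also require ascent at most $\varepsilon$ on all functions satisfying (A1). By Theorem 4, (CSGO) with $\lambda=\varepsilon/(2L^2)$ meets both requirements for every $N$ such that
$$
N+1\ge(LR/\varepsilon)^2 .
$$

For a method (5.1) and $\varepsilon\le LR/2$, the function $f(x)=(2\varepsilon/R)|x-R|$ with $x^0=0$ forces $H_N\ge R^2/(4\varepsilon)$. Since $A\le\varepsilon/L^2$, (5.5) gives $N\ge(LR/\varepsilon)^2/8$. Theorem 5 then gives
$$
N\ge\big(\tfrac18-o(1)\big)\,(LR/\varepsilon)^2\ln(LR/\varepsilon)\qquad\text{as }\varepsilon\to0 .
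$$
Therefore, computing the averaging weight from the current subgradient saves a logarithmic factor that no method of the form (5.1) can save.
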